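# When does the minimax gap vanish? Gap-free uncertainty sets in Robust Standard Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bomze, Kahr and Leitner showed that the completely positive relaxation gap of the Robust Standard Quadratic Optimization Problem (RStQP) is its minimax gap, and that this gap vanishes if the uncertainty set has a least element in the copositive order. We characterize the compact convex sets of symmetric matrices of order $n\ge3$ for which the gap vanishes for every nominal matrix. Such a set always contains one scenario that is a worst case on the entire boundary of the simplex. The robust value is then the smaller of two numbers: the value of the standard quadratic problem for this scenario, and a semidefinite bound. This formula is also sufficient for a zero gap. For polytopes the answer is explicit: up to dominated scenarios, the gap-free ones are the zonotopes generated by almost copositive matrices whose associated ellipsoids do not cross. It follows that the copositive-order condition is not necessary in general, but is necessary as soon as one diagonal entry is certain.

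## 1 Introduction

A robust decision is taken before the adversary chooses the data. The minimax gap measures what is lost by having to move first. For concave maximization it is zero by the classical minimax theorem, while for indefinite quadratic objectives it may be positive. We ask which uncertainty sets exclude such a gap in the *Standard Quadratic Optimization Problem (StQP)*
$$\max_{x\in\Delta^n}x^\top Qx,\qquad \Delta^n:=\{x\in\mathbb R^n_+:e^\top x=1\}.$$
Here $e$ is the all-ones vector and $Q$ belongs to the space $\mathcal S^n$ of symmetric matrices. The StQP contains the maximum clique problem [8] and dominant set clustering [9]. Its robust version was introduced by Bomze, Kahr and Leitner [5].

**Definition 1. (RStQP; gap-free sets).** Let $\mathcal U\subset\mathcal S^n$ be nonempty, compact and convex. Its elements are called *scenarios*. For a nominal matrix $Q\in\mathcal S^n$ put
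$$v(Q):=\max_{x\in\Delta^n}\min_{U\in\mathcal U}x^\top(Q+U)x,\qquad w(Q):=\min_{U\in\mathcal U}\max_{x\in\Delta^n}x^\top(Q+U)x .$$
The RStQP is the problem defining $v(Q)$, and $w(Q)-v(Q)\ge0$ is its *minimax gap*. We call $\mathcal U$ *gap-free* if $v(Q)=w(Q)$ for all $Q\in\mathcal S^n$.

By [5, Theorem 1], $w(Q)$ is the value of the completely positive (CP) relaxation of the RStQP. Gap-free sets are therefore those for which this relaxation is always exact. By [5, Theorem 4], $\mathcal U$ is gap-free if it has a *COP-least element*, that is, some $L\in\mathcal U$ such that $U-L$ is copositive for all $U\in\mathcal U$. In that case the RStQP is the StQP with data $Q+L$. For general polyhedra, [5, Section 4] obtains upper bounds only. Bomze, de Vicente, Lisser and Zhang [3] recently used the same sufficient condition under Wasserstein ambiguity, and gave an example with a positive gap for a smooth norm. We are not aware of an earlier condition on $\mathcal U$ that is both necessary and sufficient.

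Without sign constraints, the question belongs to the theory of the S-lemma [10], Yuan's lemma [14] and rank-one decompositions [11]. Argue, Kılınç-Karzan and Wang [1] characterized the rank-one generated subcones of the semidefinite cone that are given by two inequalities. Yang, Anstreicher and Burer [13] proved that an exact lifted convex hull stays exact when ellipsoids with disjoint interiors are removed from a bounded feasible set; see [2, 7] for extensions. Our sufficient condition for polytopes adapts this idea of non-intersecting hollows. The main new content lies in the converse direction.

**Contribution and outline.** All main results assume $n\ge3$ and a compact convex set $\mathcal U$. Section 2 collects auxiliary facts. In Section 3 we prove that every gap-free set contains a scenario $L$ such that all proper principal submatrices of $U-L$ are copositive, for all $U\in\mathcal U$. So the condition of [5] is necessary once copositivity is weakened to copositivity of order $n-1$.

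Section 4 contains the main theorem: $\mathcal U$ is gap-free if and only if it has such a scenario and $v(Q)$ is always the smaller of the StQP value for $Q+L$ and a semidefinite bound. We deduce that a gap-free RStQP is an StQP whenever $Q+L$ is not concave on the simplex. We also identify classes of sets for which a COP-least element is necessary. In Section 5 we determine all gap-free polytopes. These include polytopes without a COP-least element.

### 1.1 Further notation and terminology

We abbreviate $A[x]:=x^\top Ax$ and write $\langle A,B\rangle$ for the Frobenius inner product. The symbols $O$, $I$ and $E=ee^\top$ denote the zero, identity and all-ones matrices, and $e_i$ is the $i$-th unit vector. The cones of positive semidefinite, copositive and completely positive matrices are $\mathcal P_n$, $\mathcal{COP}_n$ and $\mathcal{CP}_n$. A *factorization* of $X\in\mathcal{CP}_n$ is a finite sum $X=\sum_jx_jx_j^\top$ with $x_j\in\mathbb R^n_+\setminus\{0\}$. All its vectors lie in the range of $X$.

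The sets $F_i:=\{x\in\mathbb R^n_+:x_i=0\}$ cover the boundary $\partial\mathbb R^n_+$. Interiors and boundaries of subsets of $\Delta^n$ refer to the hyperplane $\{e^\top x=1\}$. A matrix $M$ is *copositive of order $n-1$* if $M[x]\ge0$ on $\partial\mathbb R^n_+$. It is *almost copositive* if, in addition, it is not copositive [6, 12].

For $X\in\mathcal{CP}_n$ and $x\in\mathbb R^n_+$ let
$$h(X):=\min_{U\in\mathcal U}\langle U,X\rangle,\qquad \varphi(x):=h(xx^\top).$$
A scenario $U$ is a *worst case at $x$* if $U[x]=\varphi(x)$. The set of quadratic majorants of $\varphi$ is
$$\mathcal M:=\{M\in\mathcal S^n:M[x]\ge\varphi(x)\text{ for all }x\in\mathbb R^n_+\}.$$
With $\boldsymbol\Delta:=\{X\in\mathcal{CP}_n:\langle E,X\rangle=1\}$, the result [5, Theorem 1(b)], which rests on [4], reads
$$w(Q)=\max_{X\in\boldsymbol\Delta}\big(\langle Q,X\rangle+h(X)\big).\tag{1}$$
Translating $\mathcal U$ does not affect whether it is gap-free, since the translation can be absorbed in $Q$.

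## 2 Factorizations and ellipsoids

### 2.1 Zero gap is a factorization property

The first lemma is standard convex duality and holds for every $n$.

**Lemma 1.** *The following are equivalent:*

*(i) $\mathcal U$ is gap-free;*

*(ii) $\mathcal M=\mathcal U+\mathcal{COP}_n$;*

*(iii) every $X\in\mathcal{CP}_n$ has a factorization with $\sum_j\varphi(x_j)=h(X)$.*

*For a factorization as in (iii), every scenario attaining $h(X)$ is a worst case at every $x_j$.*

*Proof.* We have $v(Q)\le t$ if and only if $tE-Q\in\mathcal M$. Likewise, $w(Q)\le t$ if and only if $tE-Q\in\mathcal U+\mathcal{COP}_n$. Hence (i) and (ii) are equivalent.

If $U$ attains $h(X)$, then every factorization satisfies $\sum_j\varphi(x_j)\le\sum_jU[x_j]=h(X)$. This proves the last assertion.

The set $G:=\operatorname{conv}\{(xx^\top,\varphi(x)):x\in\Delta^n\}$ is compact. For $X\in\boldsymbol\Delta$, the number $\hat h(X):=\max\{t:(X,t)\in G\}$ is the largest value of $\sum_j\varphi(x_j)$ over all factorizations of $X$. Moreover,
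$$v(Q)=\max_{X\in\boldsymbol\Delta}\big(\langle Q,X\rangle+\hat h(X)\big).$$
So (iii) implies (i) by (1).

If (iii) fails, then by homogeneity $\hat h(X)<h(X)$ for some $X\in\boldsymbol\Delta$. Separate $(X,h(X))$ strictly from the closed convex set $G-(\{O\}\times\mathbb R_+)$ by a functional $(Q,\beta)$. Then $\beta\ge0$, and $\beta\ne0$ because $(X,\hat h(X))\in G$. Scaling to $\beta=1$ gives $v(Q)<\langle Q,X\rangle+h(X)\le w(Q)$. □

**Lemma 2.** *Let $\mathcal U$ be gap-free, and let $a\in F_i$ and $b\in F_j$ with $i\ne j$.*

*(a) Some scenario is a worst case at both $a$ and $b$.*

*(b) Suppose that $a_j>0$ and $b_i>0$. If $q$ is a binary quadratic form with $\varphi(sb+ta)\le q(s,t)$ for all $s,t\ge0$, then some $U\in\mathcal U$ satisfies $U[sb+ta]\le q(s,t)$ for all $s,t\ge0$.*

*Proof.* First let $a_j,b_i>0$, and let $B$ be the matrix with columns $b,a$. Then $B$ is injective, and $By\ge0$ holds only for $y\ge0$. So for $Y\in\mathcal{CP}_2$, every factorization of $BYB^\top$ is the image of a factorization of $Y$. Therefore $\{B^\top UB:U\in\mathcal U\}\subset\mathcal S^2$ inherits property (iii) of Lemma 1. Property (ii) for this set is (b).

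Every factorization of the $2\times2$ identity consists of multiples of the two unit vectors, and both occur. The last assertion of Lemma 1 thus gives (a) when $a_j,b_i>0$. In general, apply this to $a+\varepsilon e_j$ and $b+\varepsilon e_i$, let $\varepsilon\downarrow0$, and use the compactness of $\mathcal U$. □

### 2.2 Almost copositive matrices describe ellipsoids

Put $\mathcal E(M):=\{x\in\mathbb R^n:e^\top x=1,\ M[x]\le0\}$. For $K=\Delta^n$ the following facts are classical, cf. [6, 12]. We include the short proof.

**Lemma 3.** *Let $n\ge3$, and let $K\subseteq\Delta^n$ be compact and convex with nonempty interior. Suppose that $M[x]\ge0$ on $\partial K$ and that $M[x]<0$ somewhere in $K$. Then:*

*(a) $M$ is positive definite on $e^\perp$, and $\mathcal E(M)$ is an $(n-1)$-dimensional ellipsoid contained in $K$. Its interior consists of those of its points where $M[x]<0$.*

*(b) $M$ is almost copositive and nonsingular, and its diagonal is positive.*

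*Proof.* A minimizer $z$ of $M[\cdot]$ over $K$ is an interior point. Hence $M[z+d]=M[z]+M[d]$ for $d\in e^\perp$, where $M[z]<0$. Every ray from $z$ meets $\partial K$, so $M[d]>0$ for $d\neq0$. Thus $\mathcal E(M)$ is an ellipsoid centered at $z$. Its interior is connected and misses $\partial K$, so it lies in the interior of $K$. This proves (a) and shows that $M$ is almost copositive.

The matrix $M$ has $n-1$ positive eigenvalues and a negative one, so it is nonsingular. An ellipsoid of dimension at least two has a unique supporting hyperplane at each boundary point. Being contained in $\Delta^n$, it cannot contain a vertex $e_i$. Hence $M[e_i]>0$. □

Conversely, every $(n-1)$-dimensional ellipsoid in $\Delta^n$ equals $\mathcal E(M)$ for an almost copositive $M$, obtained by homogenizing its defining inequality.

## 3 Zero gap forces a root

**Definition 2. (Root).** A scenario $L\in\mathcal U$ is a *root* of $\mathcal U$ if it is a worst case at every point of $\partial\mathbb R^n_+$. Equivalently, $U-L$ is copositive of order $n-1$ for all $U\in\mathcal U$.

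For $n\ge3$ the vectors $e_k$ and $e_k+e_l$ lie on $\partial\mathbb R^n_+$. A symmetric matrix is therefore determined by the values of its quadratic form on this boundary. In particular, a root is unique and is an extreme point of $\mathcal U$.

### 3.1 The worst case is quadratic on the boundary

**Proposition 4.** *Let $n\ge3$ and let $\mathcal U$ be gap-free. Then there is $L\in\mathcal S^n$ with $\varphi(x)=L[x]$ for all $x\in\partial\mathbb R^n_+$.*

*Proof.* Fix $i$, and let $a\ne b$ be points on the relative boundary of the facet $\Delta^n\cap F_i$. Each of them lies in some $F_j$ with $j\ne i$. By Lemma 2(a), each of them shares a worst case with every $y\in F_i$. Thus
$$h(\lambda aa^\top+yy^\top)=\lambda\varphi(a)+\varphi(y)\qquad(\lambda\ge0,\ y\in F_i),\tag{2}$$
and the same holds with $b$ in place of $a$. For $p,q,r>0$ with $pq\ge r^2$ define
$$H(p,q,r):=h\big(p\,aa^\top+q\,bb^\top+r(ab^\top+ba^\top)\big)-p\varphi(a)-q\varphi(b).$$
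The argument of $h$ equals $(p-r^2/q)aa^\top+yy^\top$ with $y=(ra+qb)/\sqrt q$. By (2), $H$ does not depend on $p$. By symmetry it does not depend on $q$. Any two admissible pairs $(p,q)$ can be increased to a common pair, so $H$ depends on $r$ alone. By homogeneity, $H=\gamma r$ for a constant $\gamma$. Taking $(p,q,r)=(s^2,t^2,st)$ gives
$$\varphi(sa+tb)=s^2\varphi(a)+\gamma st+t^2\varphi(b)\qquad(s,t\ge0).$$

Hence $\varphi$ is a polynomial of degree at most two on every chord of the facet. Take affine coordinates on the facet and a small box in its relative interior. Lagrange interpolation in each coordinate shows that $\varphi$ is a polynomial on this box. This polynomial has degree at most two along all lines through the center of the box, so its degree is at most two. It agrees with $\varphi$ on all chords through the center, and these cover the facet.

By homogeneity, $\varphi$ is a quadratic form on each $F_i$. Its coefficients are determined by the values $\varphi(e_k)$ and $\varphi(e_k+e_l)$ with $k,l\ne i$. So the $n$ forms are restrictions of a single form $L[\cdot]$. □

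### 3.2 The boundary form is a scenario

Proposition 4 does not yet say that $L\in\mathcal U$. For this we must exclude that $\varphi$ exceeds $L[\cdot]$ in the interior.

**Theorem 5. (Zero gap forces a root).** *Let $n\ge3$. Every compact convex gap-free set $\mathcal U\subset\mathcal S^n$ has a root.*

*Proof.* Translate $\mathcal U$ by the matrix $-L$ of Proposition 4, so that $\varphi=0$ on $\partial\mathbb R^n_+$. All scenarios are then nonnegative on this boundary. We have to show that $O\in\mathcal U$. Fix $\kappa>2\max_{U\in\mathcal U}\|U\|_{\mathrm F}$.

*Step 1. For $i\ne j$ and $x\in\mathbb R^n_+$,*
$$\varphi(x)\le\kappa x_ix_j.\tag{3}$$
Let $Z$ consist of all $e_k$ and all $e_k+e_l$ with $k<l$ and $\{k,l\}\ne\{i,j\}$. Put $X:=\sum_{z\in Z}zz^\top$. Since $X_{ij}=0$, all vectors in any factorization of $X$ lie in $F_i\cup F_j$. So $h(X)=0$ by Lemma 1(iii). A scenario $U$ attaining $h(X)$ has $U[z]\ge0$ for $z\in Z$, and these values sum to zero. They all vanish, and therefore $U[x]=2u_{ij}x_ix_j$. This gives (3).

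*Step 2. A bound attached to each chord from $F_1$ to $F_2$.* Let $p=(\alpha,\beta)$, where $\alpha=(\alpha_3,\dots,\alpha_n)$ and $\beta=(\beta_3,\dots,\beta_n)$ have positive entries. Put
$$a_p:=(0,1,\alpha)^\top,\qquad b_p:=(1,0,\beta)^\top,\qquad m(p):=\sup_{s,t>0}\frac{\varphi(sb_p+ta_p)}{st}.$$
The number $m(p)$ is finite by (3). We claim that
$$\varphi(x)\le m(p)\,x_1x_2+\kappa\,\|x-x_1b_p-x_2a_p\|^2\qquad\text{for all }x\in\mathbb R^n_+.\tag{4}$$

Since $\varphi(a_p)=\varphi(b_p)=0$, Lemma 2(b) provides $U\in\mathcal U$ with $U[sb_p+ta_p]\le m(p)st$ for all $s,t\ge0$. In particular, $U[a_p]\le0$. Now $U[\cdot]\ge0$ on $F_1$, and $a_p$ lies in the relative interior of $F_1$. Hence $(Ua_p)_k=0$ for $k\ne1$. Similarly, $(Ub_p)_k=0$ for $k\ne2$.

The vector $d:=x-x_1b_p-x_2a_p$ has $d_1=d_2=0$, so $d^\top Ua_p=d^\top Ub_p=0$. Consequently
$$\varphi(x)\le U[x]=U[x_1b_p+x_2a_p]+U[d],$$
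which proves (4).

*Step 3. For all $i$ and all $x\in\mathbb R^n_+$,*
$$\varphi(x)\le\kappa x_i^2.\tag{5}$$
Applying (3) to the pairs $\{1,3\}$ and $\{2,3\}$ gives $\varphi(sb_p+ta_p)\le\kappa\min\{s,t\}(s\beta_3+t\alpha_3)$. Hence
$$m(p)\le\kappa(\alpha_3+\beta_3).\tag{6}$$
Given $x$ with positive entries, choose $\alpha_3=\beta_3=\varepsilon$, and $\alpha_k=\beta_k=x_k/(x_1+x_2)$ for $k\ge4$. Then (4) and (6) yield
$$\varphi(x)\le2\kappa\varepsilon x_1x_2+\kappa\big(x_3-\varepsilon(x_1+x_2)\big)^2 .$$
Letting $\varepsilon\downarrow0$ proves (5) for $i=3$; on the boundary it is trivial. The other indices follow by renumbering.

*Step 4. We have $\varphi\le0$.* Fix $\theta>0$ and put $\mu(p):=\max\{m(p),\theta\}$. Suppose that $x=sb_p+ta_p$ with $s,t>0$ satisfies $\varphi(x)>\theta st$. By (5), $\kappa\min\{s,t\}^2>\theta st$, and so $s/t+t/s<2\kappa/\theta$.

Apply (4) to this $x$ with another parameter $p'=(\alpha',\beta')$. Since
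$$\|s(\beta-\beta')+t(\alpha-\alpha')\|^2\le(s^2+t^2)\|p-p'\|^2,$$
we obtain
$$\frac{\varphi(x)}{st}\le m(p')+\frac{2\kappa^2}{\theta}\|p-p'\|^2 .$$
Take the supremum over all such $x$, and then interchange $p$ and $p'$. This gives
$$|\mu(p)-\mu(p')|\le\frac{2\kappa^2}{\theta}\|p-p'\|^2 .$$
Thus $\mu$ has derivative zero on an open orthant, and is constant there. By (6), this constant is $\theta$. As $\theta>0$ was arbitrary, $m(p)\le0$ for all $p$.

Every $x$ with positive entries equals $x_1b_p+x_2a_p$ for $\alpha=\beta=(x_3,\dots,x_n)/(x_1+x_2)$. Therefore $\varphi\le0$ on $\mathbb R^n_+$.

*Step 5. Conclusion.* We have shown that $O\in\mathcal M$. By Lemma 1(ii), some $U\in\mathcal U$ satisfies $U[x]\le0$ on $\mathbb R^n_+$. Its quadratic form is also nonnegative on $\partial\mathbb R^n_+$, so it vanishes there. Hence $U=O$. □

**Remark 1.** Boundedness cannot be dropped. For any compact convex $\mathcal U$, the closed convex set $\mathcal M$ has the same worst-case function $\varphi$. Used as an uncertainty set, it has zero gap for every $Q$, because it contains $v(Q)E-Q$. For $\varphi(x)=\min\{x_1^2,x_2^2\}$ it has no root.

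## 4 No gap – StQP or semidefinite bound

### 4.1 The characterization

Consider the semidefinite bound
$$\operatorname{sdp}(Q):=\inf\{t\in\mathbb R:\ tE-Q-U\in\mathcal P_n\text{ for some }U\in\mathcal U\},$$
with $\inf\emptyset=+\infty$. It does not involve the sign constraints $x\ge0$.

**Theorem 6. (Characterization of zero gap).** *Let $n\ge3$, and let $\mathcal U\subset\mathcal S^n$ be nonempty, compact and convex. The following are equivalent.*

*(a) For every $Q\in\mathcal S^n$, the minimax gap is zero; equivalently, the CP relaxation is exact.*

*(b) $\mathcal U$ has a root $L$, and for every $Q\in\mathcal S^n$,*
$$v(Q)=\min\Big\{\max_{x\in\Delta^n}x^\top(Q+L)x,\ \operatorname{sdp}(Q)\Big\}.\tag{7}$$

*Proof.* Both terms on the right of (7) are at least $w(Q)$, and $w(Q)\ge v(Q)$. Hence (b) implies (a).

Assume (a). A root exists by Theorem 5, and after a translation we may take $L=O$. It suffices to prove
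$$\mathcal M\subseteq\mathcal{COP}_n\cup(\mathcal U+\mathcal P_n).\tag{8}$$
Indeed, (8) applied to $v(Q)E-Q\in\mathcal M$ shows that one of the two terms in (7) is at most $v(Q)$.

Let $M\in\mathcal M$ be not copositive. For small $\delta>0$, the matrix $M_\delta:=M+\delta E$ lies in $\mathcal M$, is not copositive, and satisfies $M_\delta[x]>0$ on $\partial\Delta^n$. The set of all $\sigma\ge1$ with $\sigma M_\delta\in\mathcal M$ is thus nonempty, closed and bounded. Let $\sigma$ be its largest element.

By maximality and compactness, $\sigma M_\delta[x]=\varphi(x)$ for some $x\in\Delta^n$. Since $\varphi=0$ on $\partial\Delta^n$, all entries of $x$ are positive. By Lemma 1(ii), there is $U\in\mathcal U$ such that $C:=\sigma M_\delta-U$ is copositive. From $U[x]\ge\varphi(x)$ we get $C[x]=0$. So $x$ is an unconstrained local minimizer of $C[\cdot]$, and therefore $C\in\mathcal P_n$.

Because $\mathcal U$ is convex and contains $O$, we have $U/\sigma\in\mathcal U$. Hence
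$$M_\delta=U/\sigma+C/\sigma\in\mathcal U+\mathcal P_n .$$
This set is closed, and letting $\delta\downarrow0$ proves (8). □

**Corollary 1. (Nonconcave instances are StQPs).** *Let $n\ge3$, and let $\mathcal U$ be compact, convex and gap-free, with root $L$. If $x^\top(Q+L)x$ is not concave on $\Delta^n$, then the RStQP and the StQP with data $Q+L$ have the same value and the same maximizers. Otherwise, both terms in (7) are values of convex optimization problems.*

*Proof.* The robust objective $Q[x]+\varphi(x)$ is at most $(Q+L)[x]$, with equality on $\partial\Delta^n$. A quadratic function with an interior maximizer is concave. So in the nonconcave case all maximizers of the StQP lie on $\partial\Delta^n$, and the first claim follows. The second claim is clear. □

### 4.2 When COP-minimality is necessary

**Corollary 2. (Converse of COP-minimality).** *Let $n\ge3$, and let $\mathcal U$ be compact and convex. Suppose that no difference of two scenarios is almost copositive. Then $\mathcal U$ is gap-free if and only if it has a COP-least element. The hypothesis holds in each of the following cases:*

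*(i) some diagonal entry is the same in all scenarios;*

*(ii) all differences of scenarios are singular;*

*(iii) the indices split into two nonempty classes such that each entry joining the classes is the same in all scenarios.*

*Proof.* Sufficiency is [5, Theorem 4]. Conversely, let $L$ be the root given by Theorem 5. Each $U-L$ is copositive of order $n-1$ and not almost copositive, so it is copositive.

Cases (i) and (ii) follow from Lemma 3(b). In case (iii), every difference is block diagonal. Such a matrix is copositive as soon as its two blocks are. □

**Remark 2.** In robust dominant set clustering [5, Section 5], suppose that only the edge weights are uncertain, so that all scenarios have zero diagonal. A matrix with zero diagonal is copositive exactly when its entries are nonnegative. By Corollary 2, $\mathcal U$ is then gap-free if and only if the matrix of entrywise minima is itself a scenario. Any budget that keeps the weights from reaching their minima simultaneously creates a gap for some $Q$.

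**Corollary 3. (Smooth sets have a gap).** *Let $n\ge3$, and let $\mathcal U$ be compact, convex and of dimension at least two. Suppose that, within its affine hull, $\mathcal U$ has a unique supporting hyperplane at every boundary point. Then $\mathcal U$ is not gap-free. In particular, no ellipsoid of dimension at least two is gap-free.*

*Proof.* A root minimizes $\langle\cdot,xx^\top\rangle$ over $\mathcal U$ for all $x\in\partial\mathbb R^n_+$, and these matrices $xx^\top$ span $\mathcal S^n$. Its normal cone within the affine hull of $\mathcal U$ therefore has dimension $\dim\mathcal U\ge2$. This contradicts the hypothesis. □

For the ellipsoids of [5, Theorem 5], the RStQP does reduce to an StQP, whose matrix is shifted by a matrix outside $\mathcal U$. Corollary 3 shows that the CP relaxation (1) is nevertheless inexact for some $Q$, in line with the example in [3].

## 5 Polyhedral uncertainty

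We call a finite family of almost copositive matrices *non-crossing* if any two of their ellipsoids are nested or have disjoint interiors. For such a family $M_1,\dots,M_r$ and $L\in\mathcal S^n$, consider the zonotope
$$\mathcal Z:=\Big\{L+\sum_{k=1}^r\lambda_kM_k:\ 0\le\lambda_k\le1\Big\}.\tag{9}$$
Its worst-case function is $L[x]+\sum_k\min\{0,M_k[x]\}$.

### 5.1 Non-crossing closes the gap

The next statement is a minimax counterpart of the result on hollows in [13]. Its proof refactorizes two vectors at a time, an idea going back to [11].

**Proposition 7.** *For $n\ge3$, every zonotope (9) with a non-crossing family of almost copositive generators is gap-free.*

*Proof.* We may take $L=O$, so that $h(X)=\sum_k\min\{0,\langle M_k,X\rangle\}$. We verify Lemma 1(iii).

First let $Y$ be a convex combination of $xx^\top$ and $yy^\top$, with distinct $x,y\in\Delta^n$. Parametrize the intersection of $\Delta^n$ with the line through $x$ and $y$ affinely as $x(t)$, $0\le t\le1$. The matrices $x(t)x(t)^\top$ form an arc of a parabola. Its convex hull $D$ is a planar set containing $Y$. It is bounded by the arc and by the base chord joining the two ends of the arc.

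By Lemma 3, each function $t\mapsto M_k[x(t)]$ is a strictly convex quadratic that is nonnegative at $0$ and $1$. There are two possibilities:

- It is nonnegative on $[0,1]$. Then $\langle M_k,\cdot\rangle\ge0$ on $D$.
- It is negative exactly on an interval $(p_k,q_k)$. Then the zero set of $\langle M_k,\cdot\rangle$ in $D$ is the chord joining the arc points with parameters $p_k$ and $q_k$.

Since the family is non-crossing, these intervals are pairwise nested or disjoint. So two distinct chords, the base chord included, can meet only on the arc.

Choose signs $\sigma_k=\pm1$ with $\sigma_k\langle M_k,Y\rangle\ge0$, taking $\sigma_k=1$ in the first case. Put
$$P:=\{Z\in D:\ \sigma_k\langle M_k,Z\rangle\ge0\text{ for all }k\}.$$
This compact convex set contains $Y$, and $h$ is linear on it. A point of $P$ off the arc lies on at most one chord. It can be moved in two opposite directions within $P$, so it is not extreme. Hence $Y$ is a convex combination of arc points in $P$. By linearity of $h$ on $P$, this gives a factorization of $Y$ of value $h(Y)$.

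Now let $X\in\mathcal{CP}_n$ be arbitrary. Choose a factorization maximizing $\sum_j\varphi(x_j)$; one exists by the proof of Lemma 1. Suppose that $M_k[x_i]<0<M_k[x_j]$ for some $i,j,k$. Then
$$h(x_ix_i^\top+x_jx_j^\top)>\varphi(x_i)+\varphi(x_j).$$
After scaling, the first part of the proof replaces these two terms by better ones, which contradicts maximality. So for each $k$ the numbers $M_k[x_j]$ are all nonnegative or all nonpositive. This yields $h(X)=\sum_j\varphi(x_j)$. □

### 5.2 There are no other gap-free polytopes

Two uncertainty sets with the same sum with $\mathcal{COP}_n$ differ only in dominated scenarios. They have the same functions $h$, $v$ and $w$.

**Theorem 8. (Gap-free polytopes).** *Let $n\ge3$, and let $\mathcal U\subset\mathcal S^n$ be a polytope with $N$ vertices. Then $\mathcal U$ is gap-free if and only if*
$$\mathcal U+\mathcal{COP}_n=\mathcal Z+\mathcal{COP}_n$$
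*for a zonotope $\mathcal Z$ as in (9), whose generators form a non-crossing family of $r\ge0$ almost copositive matrices. One can take $r\le N-1$, and $L$ equal to the root of $\mathcal U$.*

The case $r=0$ is exactly the condition of [5, Theorem 4].

*Proof.* Sufficiency follows from Proposition 7. For necessity, let $\mathcal U$ be gap-free. We prove the following claim.

*Claim.* Let $K$ be $\Delta^n$ or an $(n-1)$-dimensional ellipsoid in $\Delta^n$. Let $V$ be a vertex of $\mathcal U$ that is a worst case at every point of $\partial K$. Let $J(K,V)$ be the set of vertices $V'$ with $V'[x]<V[x]$ for some $x\in K$. Then there is a non-crossing family of at most $|J(K,V)|$ almost copositive matrices $M_k$, with ellipsoids in $K$, such that
$$\varphi(x)=V[x]+\sum_k\min\{0,M_k[x]\}\qquad(x\in K).\tag{10}$$

The claim implies the theorem. Apply it to $K=\Delta^n$ and the root $L$, which exists by Theorem 5 and is a vertex. Then $\mathcal U$ and the resulting zonotope $\mathcal Z$ have the same worst-case function, and both are gap-free. Lemma 1(ii) gives $\mathcal U+\mathcal{COP}_n=\mathcal M=\mathcal Z+\mathcal{COP}_n$.

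We prove the claim by induction on $|J(K,V)|$. If $J(K,V)$ is empty, take the empty family. Otherwise, Lemma 3 applies to $V'-V$ for each $V'\in J(K,V)$. This matrix is almost copositive, and $\mathcal E_{V'}:=\mathcal E(V'-V)\subseteq K$. Thus
$$\Omega:=\{x\in K:\varphi(x)<V[x]\}=\bigcup_{V'\in J(K,V)}\operatorname{int}\mathcal E_{V'} .$$

*Step 1. Triple ties are rare.* Call $x\in\partial\mathcal E_{V'}$ exceptional if $V''[x]=V[x]$ for a vertex $V''\notin\{V,V'\}$.

A polynomial of degree at most two that vanishes on a subset of positive surface measure of $\partial\mathcal E_{V'}$ vanishes on all of it, by analyticity and connectedness. It is then a multiple of the defining polynomial. (Map the ellipsoid to the unit ball and separate the even and odd parts.) For $V''-V$ this would make three vertices of $\mathcal U$ collinear, which is impossible. Hence the exceptional points have $(n-2)$-dimensional measure zero.

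*Step 2. Every component of $\Omega$ is the interior of some $\mathcal E_{V'}$, and $V'$ is a worst case on $\partial\mathcal E_{V'}$.* Let $z\in\Omega$. Radial projection from $z$ is locally Lipschitz away from $z$. By Step 1, some open ray from $z$ in the hyperplane $\{e^\top x=1\}$ contains no exceptional point.

Let $x$ be the first point of this ray outside $\Omega$. Then $x\in\partial\mathcal E_{V'}$ for some $V'\in J(K,V)$, and $V,V'$ are the only vertices that are worst cases at $x$.

Take any other point $x'\in\partial\mathcal E_{V'}$, and put $X:=xx^\top+\varepsilon x'x'^\top$. We have $\langle V,X\rangle=\langle V',X\rangle$. For small $\varepsilon>0$, all other vertices give larger values. By Lemma 1, $X$ has a factorization such that both $V$ and $V'$ are worst cases at each of its vectors. After normalization to $\Delta^n$, these vectors lie on $\partial\mathcal E_{V'}$ and on the line through $x$ and $x'$. So each of them equals $x$ or $x'$. Since $X$ has rank two, $x'$ occurs.

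Therefore $V$ and $V'$ are worst cases on all of $\partial\mathcal E_{V'}$. This boundary misses $\Omega$, so $\operatorname{int}\mathcal E_{V'}$ is a component of $\Omega$.

Near $x$, no vertex other than $V$ and $V'$ is a worst case. The points of the ray just before $x$ lie in $\Omega$, and hence in $\operatorname{int}\mathcal E_{V'}$. The segment $[z,x)$ lies in $\Omega$, so this component contains $z$.

*Step 3. Induction.* For each component of $\Omega$ fix a vertex $V'$ as in Step 2. Let $V''\in J(\mathcal E_{V'},V')$. Then $V''[y]<V'[y]\le V[y]$ at some $y\in\operatorname{int}\mathcal E_{V'}$. So $V''\in J(K,V)$, and the connected set $\operatorname{int}\mathcal E_{V''}$ lies in the component $\operatorname{int}\mathcal E_{V'}$.

It follows that the sets $J(\mathcal E_{V'},V')\cup\{V'\}$, one for each component, are pairwise disjoint subsets of $J(K,V)$. Since $V'\notin J(\mathcal E_{V'},V')$, the induction hypothesis applies to each pair $(\mathcal E_{V'},V')$.

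Collect the families obtained in this way, and add the matrix $V'-V$ for each component. The resulting family is non-crossing and has at most $|J(K,V)|$ members.

It remains to check (10). On $K\setminus\Omega$, all terms of the sum vanish and $\varphi(x)=V[x]$. On $\operatorname{int}\mathcal E_{V'}$, the terms from other components vanish, and $V[x]+\min\{0,(V'-V)[x]\}=V'[x]$. There (10) is the induction hypothesis. □

**Corollary 4. (Two scenarios).** *For $n\ge3$, the segment $\operatorname{conv}\{U,V\}$ is gap-free if and only if $U-V$ or $V-U$ is copositive of order $n-1$.*

*Proof.* A root must be an endpoint, which gives necessity. Sufficiency is Theorem 8 with $r=0$ or $r=1$. □

**Example 1.** Let $n\ge3$ and $M:=I-cE$ with $\frac1n<c\le\frac1{n-1}$. The minimum of $\|x\|^2$ is $\frac1n$ on $\Delta^n$ and $\frac1{n-1}$ on $\partial\Delta^n$. So $M$ is almost copositive, and $\mathcal U=\operatorname{conv}\{O,M\}$ is gap-free with root $O$. This set has no COP-least element.

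For $Q=-M/2$, the robust objective is $-|M[x]|/2$, and $v(Q)=\operatorname{sdp}(Q)=0$. The StQP for the root has value $(c-\frac1n)/2>0$. Thus the second term in (7) cannot be omitted.

**Remark 3.** Non-crossing is a semidefinite condition. Two almost copositive matrices $M,M'$ are non-crossing if and only if $\alpha M+\beta M'\in\mathcal P_n$ for some $(\alpha,\beta)\ne(0,0)$. This is the condition used in [1, Proposition 1] for subcones of $\mathcal P_n$.

Necessity follows from the S-lemma [10]. For sufficiency, note that neither coefficient is zero and that they are not both negative, by Lemma 3. Positive coefficients give disjoint interiors, and opposite signs give nested ellipsoids.

**Remark 4.** Theorem 8 extends to every nonempty polyhedron whose worst case is finite on all of $\Delta^n$. Such a polyhedron is the sum of a polytope and a polyhedral cone contained in $\mathcal{COP}_n$. It has the same values $v(Q)$ and $w(Q)$ as that polytope.

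## 6 Conclusions

For $n\ge3$ and compact convex uncertainty, we have replaced the sufficient condition of [5] for a zero minimax gap by a necessary and sufficient one. A set that is gap-free for all nominal matrices has a single worst case on the boundary of the simplex. Each instance is then solved by the StQP for that scenario or by a semidefinite bound. For polytopes, the only possibility beyond a COP-least element is a non-crossing system of ellipsoids inside the simplex, and a single certain diagonal entry rules this out.

Our results concern exactness for all nominal matrices, and do not decide it for one fixed $Q$. For non-polyhedral sets, Theorem 6 characterizes zero gap through the root and formula (7). We do not give a description by generators as in Theorem 8, and leave this as a question for future work.
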